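\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,tikz,subcaption}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Finite Regret and Cycles without Measure Theory:\\
Alternating Gradient Descent-Ascent is an Isometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bailey, Gidel and Piliouras showed that alternating gradient descent with fixed
step-size has bounded regret and that, in unconstrained zero-sum games, almost
all of its orbits are recurrent. Their proof of recurrence combines an energy
computation, volume preservation and the Poincar\'e recurrence theorem. In this
paper, we give an elementary proof of a few lines. A round of alternating play
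is the equation $U^\intercal z^{t+1}=Uz^t$ for a single triangular matrix $U$.
This makes the update an isometry, and recurrence follows from the
Bolzano--Weierstrass theorem. The conclusion is also stronger: every orbit
returns, and all orbits return at the same times. The proof covers the whole
range of step-sizes in the original statement except for its endpoint, where we
show that the statement is false.
\end{abstract}

\begin{figure}[!htb]
\centering
\begin{subfigure}{.46\textwidth}
\centering
\begin{tikzpicture}[scale=1.25]
\draw[->,gray] (-1.5,0)--(1.5,0) node[right,black]{$x_1$};
\draw[->,gray] (0,-1.5)--(0,1.5) node[above,black]{$x_2$};
\draw[rotate=-45] (0,0) ellipse (1.4142 and 0.8165);
\foreach \a/\b in {1/0,1/-1,0/-1,-1/0,-1/1,0/1}
  \fill[blue] (\a,\b) circle (0.05);
\end{tikzpicture}
\caption{For $\eta_1=\eta_2=1$ the orbit cycles.}
\label{fig:cycle}
\end{subfigure}
\begin{subfigure}{.46\textwidth}
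\centering
\begin{tikzpicture}[scale=0.2083]
\draw[->,gray] (-9,0)--(9,0) node[right,black]{$x_1$};
\draw[->,gray] (0,-9)--(0,9) node[above,black]{$x_2$};
\draw (-8,9)--(9,-8);
\draw (-9,8)--(8,-9);
\foreach \a/\b in {1/0,1/-2,-3/4,5/-6,-7/8}
  \fill[blue] (\a,\b) circle (0.3);
\end{tikzpicture}
\caption{For $\eta_1=\eta_2=2$ the orbit escapes.}
\label{fig:escape}
\end{subfigure}
\caption{Alternating gradient descent from $(x_1^0,x_2^0)=(1,0)$ with $A=[1]$,
drawn on a level set of the conserved energy.}
\end{figure}

\section{Introduction}

What happens when two agents in a zero-sum game both follow their gradients? In
continuous time, their regret stays bounded and their strategies keep coming
back to where they started \citep{MPP18}. In discrete time with simultaneous
updates, the strategies move away from equilibrium \citep{BP18}. \citet{BGP19}
discovered that taking turns restores both continuous-time properties in
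unconstrained games. An agent who uses alternating gradient descent has bounded
regret against any opponent. If both agents use it, and their step-sizes are not
too large, then almost every orbit returns arbitrarily close to its initial
condition.

The regret bound is a telescoping sum, and nearly all of the work lies in
recurrence. There the original proof has five steps. It computes the change in
each agent's norm and combines the results into a conserved energy. It uses this
energy to bound the orbits. It proves volume preservation through the change of
variables formula. It invokes the Poincar\'e recurrence theorem. Finally, a
countable covering by balls turns a statement about open sets into one about
almost every point.

The later work that we know of keeps this plan. \citet{Bailey21} extends
recurrence to a larger class of games, again by way of bounded orbits, volume
and Poincar\'e's theorem. \citet{WTP22} rederive the conserved energy from an
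identity for Bregman divergences, and \citet{KB25} rederive it agent by agent.
A second line of work studies the same dynamics through eigenvalues
\citep{Gidel19,ZWLG22}. One could obtain recurrence, even of every orbit, along
that line too: take a singular value decomposition of the payoff matrix, show
that each resulting $2\times2$ block is similar to a rotation, and prove that
finitely many rotations return simultaneously \citep[see][Section~4]{CMP13}.

We show that neither volume nor eigenvalues are needed. The earlier proofs apply
the conserved energy to an orbit, where it gives boundedness. But the update is
linear, so the energy of the \emph{difference} of two orbits is conserved too.
Hence an orbit is exactly as close to itself at times $s$ and $s+\tau$ as it is
at times $0$ and $\tau$. A bounded orbit must come close to itself somewhere, so
it comes close to its starting point.

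\subsection*{Our Contributions}

Our main contribution is a short, self-contained proof of recurrence
(Theorem~\ref{thm:recurrence}). After writing the algorithm as
$U^\intercal z^{t+1}=Uz^t$, we need one line to conserve the energy
(Lemma~\ref{lem:conserved}), one line to see that it is a squared norm
(Lemma~\ref{lem:norm}), and one convergent subsequence. We obtain a single
sequence of return times that serves every initial condition.

\citet[Corollary~6]{BGP19} state recurrence for
$\sqrt{\eta_1\eta_2}\,\|A\|\le2$, where $\eta_1,\eta_2$ are the step-sizes and
$A$ is the payoff matrix. We prove it whenever the inequality is strict. No
proof can do more: under equality, almost every orbit escapes to infinity
(Theorem~\ref{thm:endpoint} and Figure~\ref{fig:escape}).

So that both halves of their result are proved here, we also give the regret
bound (Theorem~\ref{thm:regret}). That argument is a tidier form of a known one,
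and we do not claim it as new.

\section{Preliminaries}

Agent $i\in\{1,2\}$ chooses $x_i\in\mathbb R^{k_i}$, and agent 2 pays agent 1
the amount $\langle x_1,Ax_2\rangle$, where $A\in\mathbb R^{k_1\times k_2}$ is
arbitrary. We write $\|\cdot\|$ for the Euclidean norm and its operator norm,
and $z=(x_1,x_2)\in\mathbb R^{k_1+k_2}$ for the joint strategy.

\subsection{Alternating Play in Matrix Form}

Given fixed step-sizes $\eta_1,\eta_2>0$, agent 1 takes a gradient step and
agent 2 responds to her new strategy:
\begin{equation}\tag{AltGD}\label{eqn:alt}
\begin{aligned}
x_1^{t+1}&=x_1^t+\eta_1Ax_2^t,\\
x_2^{t+1}&=x_2^t-\eta_2A^\intercal x_1^{t+1}.
\end{aligned}
\end{equation}
Divide line $i$ by $\eta_i$ and move the new strategies to the left. The result
is
\begin{equation*}
\begin{bmatrix}I/\eta_1&0\\ A^\intercal&I/\eta_2\end{bmatrix}z^{t+1}
=\begin{bmatrix}I/\eta_1&A\\ 0&I/\eta_2\end{bmatrix}z^{t}.
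\end{equation*}
These two matrices are transposes of each other. If $U$ denotes the one on the
right, then \eqref{eqn:alt} reads
\begin{equation}\tag{Matrix Form}\label{eqn:matrix}
U^\intercal z^{t+1}=Uz^t.
\end{equation}
Since $U$ is triangular with positive diagonal, it is invertible. Thus
$z^t=M^tz^0$, where $M=(U^\intercal)^{-1}U$.

\subsection{Regret}

Agent 1 faces $x_2^t$ once before her update and once after it. Following
\citet{BGP19}, her regret with respect to a fixed strategy $x_1$ is therefore
\begin{equation}\tag{Regret}\label{eqn:regret}
R_T(x_1)=\sum_{t=0}^T\langle 2x_1-x_1^t-x_1^{t+1},Ax_2^t\rangle .
\end{equation}

\subsection{Coxeter Transformations: A Motivation for the Proof}

Matrices shaped like $M$ are familiar in algebra. For an invertible matrix $C$,
the matrix $-C^{-1}C^\intercal$ is called the Coxeter transformation of the
bilinear form $\langle\cdot,C\,\cdot\rangle$ \citep{Howlett82,Ladkani06}, and
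$-M$ is the case $C=U^\intercal$. It is classical that this transformation
preserves the form. If moreover $C\in\mathrm{GL}_n(\mathbb Z)$ and the form is
positive, then some power of the transformation is the identity
\citep[see][Theorem~2.3]{Ladkani06}. Over the reals, the natural substitute is
that some powers are close to the identity.

The compactness argument that gives this for a linear isometry is also
classical; \citet{Wallace13} gives an account and compares it with Poincar\'e's
theorem. In games, \citet{XB26} recently showed that a different algorithm, the
implicit midpoint rule, is a Euclidean isometry. What we add is the observation
that \eqref{eqn:alt} has the shape \eqref{eqn:matrix}, and that the form it
preserves is the energy of \citet{BGP19}, so that these classical arguments
apply directly. We give the arguments in full and rely on none of the results
just cited.

\section{Bounded Regret against Any Opponent}

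Each term of \eqref{eqn:regret} is a difference of two squares. The proof below
is the telescoping sum of \citet[Theorem~2]{BGP19} and
\citet[Theorem~3.2]{Bailey21}. We center it at the comparator, as is usual in
online learning, which removes their final maximization.

\begin{theorem}[Bounded Regret]\label{thm:regret}
An agent who follows \eqref{eqn:alt} has bounded regret, whatever her step-size
and whatever her opponent plays. Formally, if
$x_1^{t+1}=x_1^t+\eta_1Ax_2^t$ for an arbitrary sequence $\{x_2^t\}$, then for
all $x_1$ and $T$,
\begin{equation*}
R_T(x_1)=\frac{\|x_1-x_1^0\|^2-\|x_1-x_1^{T+1}\|^2}{\eta_1}
\le\frac{\|x_1-x_1^0\|^2}{\eta_1}.
\end{equation*}
\end{theorem}

\begin{proof}
Let $d^t=x_1-x_1^t$, so that $\eta_1Ax_2^t=d^t-d^{t+1}$. Then
\begin{equation*}
\eta_1R_T(x_1)=\sum_{t=0}^T\langle d^t+d^{t+1},d^t-d^{t+1}\rangle
=\|d^0\|^2-\|d^{T+1}\|^2.\qedhere
\end{equation*}
\end{proof}

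\section{Recurrence of Every Orbit in Zero-Sum Games}

From now on both agents follow \eqref{eqn:alt}. We use the same notion of
cycling as \citet{BGP19}.

\begin{definition}[Poincar\'e Recurrence]
A map is Poincar\'e recurrent if every nonempty open set is visited infinitely
often by some orbit.
\end{definition}

\begin{theorem}[Recurrence]\label{thm:recurrence}
If $\sqrt{\eta_1\eta_2}\,\|A\|<2$, then all orbits of \eqref{eqn:alt} return
together. Formally, there are positive integers $\tau_1<\tau_2<\cdots$ such that
\begin{equation*}
\lim_{n\to\infty}(x_1^{\tau_n},x_2^{\tau_n})=(x_1^0,x_2^0)
\qquad\text{for every initial condition }(x_1^0,x_2^0).
\end{equation*}
In particular, \eqref{eqn:alt} is Poincar\'e recurrent.
\end{theorem}

Section~\ref{sec:norm} finds a norm that $M$ preserves, and
Section~\ref{sec:return} deduces the theorem. Section~\ref{sec:endpoint}, which
is not part of the proof, shows that the inequality has to be strict.

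\subsection{An Invariant Norm}\label{sec:norm}

The quadratic form of $U$ is the perturbed energy of \citet[Lemma~7]{BGP19}:
\begin{equation*}
Q(z)=\langle z,Uz\rangle=E(z)+\langle x_1,Ax_2\rangle,
\qquad\text{where}\quad
E(z)=\frac{\|x_1\|^2}{\eta_1}+\frac{\|x_2\|^2}{\eta_2}.
\end{equation*}

\begin{lemma}\label{lem:conserved}
A round of play conserves $Q$. Formally, $Q(Mz)=Q(z)$ for all $z$.
\end{lemma}

\begin{proof}
Let $w=Mz$. Using $U^\intercal w=Uz$ twice,
\begin{equation*}
Q(w)=\langle U^\intercal w,w\rangle=\langle Uz,w\rangle
=\langle z,U^\intercal w\rangle=\langle z,Uz\rangle=Q(z).\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:norm}
Let $\rho=\frac12\sqrt{\eta_1\eta_2}\,\|A\|$. Then
$(1-\rho)E(z)\le Q(z)\le(1+\rho)E(z)$ for all $z$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality and $2ab\le a^2+b^2$,
\begin{equation*}
|\langle x_1,Ax_2\rangle|\le\|A\|\,\|x_1\|\,\|x_2\|
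=2\rho\,\frac{\|x_1\|}{\sqrt{\eta_1}}\,\frac{\|x_2\|}{\sqrt{\eta_2}}
\le\rho E(z).\qedhere
\end{equation*}
\end{proof}

\subsection{Returning to the Initial Condition}\label{sec:return}

\begin{proof}[Proof of Theorem~\ref{thm:recurrence}]
Since $\rho<1$, the quadratic form $Q$ is positive definite by
Lemma~\ref{lem:norm}. So $\|z\|_Q=\sqrt{Q(z)}$ is a norm, and $M$ preserves it
by Lemma~\ref{lem:conserved}. In the induced operator norm, $\|M^t\|_Q=1$ for
all $t$. By the Bolzano--Weierstrass theorem, some subsequence $M^{t_n}$
converges. Thin it out so that the gaps $\tau_n=t_{n+1}-t_n$ are strictly
increasing. Because $M^{t_n}$ preserves the norm,
\begin{equation*}
\|M^{\tau_n}-I\|_Q=\|M^{t_n}(M^{\tau_n}-I)\|_Q
=\|M^{t_{n+1}}-M^{t_n}\|_Q\longrightarrow0.
\end{equation*}
Hence $z^{\tau_n}=M^{\tau_n}z^0\to z^0$ for every $z^0$. In particular, an orbit
that starts in an open set visits that set infinitely often.
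\end{proof}

\begin{remark}
The other conclusions of \citet[Theorems~8, 9 and~11]{BGP19} come for free. For
all step-sizes, Lemmas~\ref{lem:conserved} and~\ref{lem:norm} give their upper
and lower bounds on the orbits,
\begin{equation*}
(1-\rho)E(z^t)\le Q(z^0)
\qquad\text{and}\qquad
(1+\rho)E(z^t)\ge Q(z^0)\ge(1-\rho)E(z^0).
\end{equation*}
Volume is preserved because $\det M=\det U/\det U^\intercal=1$. Also, the
mid-round state $(x_1^{t+1},x_2^t)$ is a fixed linear function of $z^t$, so for
$\rho<1$ it returns along the same times $\tau_n$.
\end{remark}

\subsection{Divergence at the Critical Step-Size}\label{sec:endpoint}

It remains to consider $\rho=1$, which the original statement includes. The
bound on the orbits is then vacuous, and recurrence does fail. For example, with
$A=[1]$ and $\eta_1=\eta_2=2$, as in Figure~\ref{fig:escape},
\begin{equation*}
(1,0)\mapsto(1,-2)\mapsto(-3,4)\mapsto(5,-6)\mapsto(-7,8)\mapsto\cdots.
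\end{equation*}
The tightness of the step-size bound is already treated by
\citet[Section~4.5]{Bailey21}. We include the following calculation to confirm
that Theorem~\ref{thm:recurrence} omits no case in which the original statement
is true.

\begin{theorem}[Critical Step-Size]\label{thm:endpoint}
If $\sqrt{\eta_1\eta_2}\,\|A\|=2$, then $\|z^t\|\to\infty$ for all $z^0$ outside
a hyperplane, and \eqref{eqn:alt} is not Poincar\'e recurrent.
\end{theorem}

\begin{proof}
Take unit singular vectors $u,v$ with $Av=\|A\|u$ and $A^\intercal u=\|A\|v$.
Let $p_t=\langle u,x_1^t\rangle/\sqrt{\eta_1}$ and
$q_t=\langle v,x_2^t\rangle/\sqrt{\eta_2}$. Then \eqref{eqn:alt} gives
\begin{equation*}
p_{t+1}=p_t+2q_t,\qquad q_{t+1}=q_t-2p_{t+1}.
\end{equation*}
In terms of $s_t=p_t+q_t$, these equations say that $p_{t+1}=2s_t-p_t$ and
$s_{t+1}=-s_t$. By induction,
\begin{equation*}
p_t=(-1)^t(p_0-2ts_0).
\end{equation*}
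So $\|z^t\|\to\infty$ unless $z^0$ lies in the hyperplane $s_0=0$. An orbit that
enters an open ball disjoint from this hyperplane therefore tends to infinity,
and visits the ball only finitely often.
\end{proof}

\section{Conclusion}

Alternating gradient descent cycles in an unconstrained zero-sum game because,
below the critical step-size, it is a linear isometry of a finite-dimensional
space. Both features of the model are visible in \eqref{eqn:matrix}. Taking
turns makes the two matrices triangular, and the zero-sum condition makes each
the transpose of the other.

The proof depends on linearity, which lets a conserved energy measure the
distance between two orbits. For nonlinear dynamics, such as those of
\citet{MPP18}, this step is unavailable and volume preservation remains the
natural tool.

\end{document}
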